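\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Price of Bias in Submodular Maximization:\\ All, Half, or Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendation systems select $k$ out of $n$ items to maximize a submodular utility built from the items' scores on $m$ attributes. Mehrotra and Vishnoi asked whether near-optimal utility can be recovered when the scores of all groups of items but one are distorted by unknown increasing functions. They gave an algorithm for the case in which no item has two attributes. We answer the question without this restriction. Suppose a $\gamma_1$ fraction of the items is unbiased and nonzero scores lie in $[\tau,1/\tau]$. Discarding the biased scores then loses at most a fraction $\Delta=(1-\gamma_1)(1-\tau^2)$ of the optimum. When the bias may vary with the attribute, we prove that the least achievable worst-case loss has three phases. It tends to $\Delta$ if $k\ll m$, to exactly $\Delta/2$ if $m\ll k\ll\sqrt{mn}$, and to $0$ if $k\gg\sqrt{mn}$. When all attributes share one bias function, near-optimal utility is achievable if and only if $k\gg m+\sqrt n$. The algorithms for the last two phases run in polynomial time and represent every group proportionally. The lower bound in the middle phase holds for all algorithms, even when the utility is linear and each item has two attributes.
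\end{abstract}

\tableofcontents

\section{Introduction}

A recommender that assembles a playlist, or a search engine that fills a page, has to choose $k$ items from a catalog of $n$. An item is worth less when similar items have already been chosen, so the value of the chosen set is commonly modeled by a monotone submodular function $F$. The platform would like to attain
\[
\opt:=\max\nolimits_{S\subseteq[n]:\,|S|\le k}F(S).
\]

\paragraph{A family of submodular functions.}
Mehrotra and Vishnoi \cite{MV23} observed that several objectives used in recommendation and search have the form
\begin{equation}\label{eq:F}
F(S)=\sum\nolimits_{j=1}^m g_j\Big(\sum\nolimits_{i\in S}W_{ij}\Big).
\end{equation}
Here $W_{ij}\ge0$ is the score of item $i$ on attribute $j$, such as a genre or a topic, and each $g_j$ is concave and nondecreasing.

\paragraph{A model of bias.}
Scores come from people, or from models trained on their behavior, and can be skewed against some groups of items. In the model of \cite{MV23}, which extends that of Kleinberg and Raghavan \cite{KR18}, the matrix $W$ is arbitrary and the items are split at random into groups. The scores of a \emph{reference group} are observed correctly. Those of each other group pass through an unknown increasing function. This function may be common to all attributes or may vary with the attribute. The platform sees only the distorted scores, but it is judged by the \emph{latent} utility $F(S)$.

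\begin{center}
\fbox{\emph{What fraction of $\opt$ can be guaranteed from the distorted scores?}}
\end{center}

\paragraph{Related work.}
When each item has one score and utilities add up, taking a proportional number of the top items of each group recovers almost all of $\opt$ \cite{CMV20,MPV22}. For the family \eqref{eq:F}, \cite{MV23} show that maximizing the observed utility under fixed group quotas guarantees no constant fraction of $\opt$. They also give an algorithm that is near-optimal under two conditions: each item has a nonzero score on at most one attribute, and $k$ is at least about $m^8$.

Under the first condition, the items that compete for an attribute are totally ordered, and bias preserves this order within each group. The condition fails as soon as a movie has two genres, as it does in the real-world data of \cite{MV23}. One must then trade one score against another without knowing the scale of either. To our knowledge, neither a near-optimal algorithm nor a lower bound against all algorithms was known in this case.

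\paragraph{Our contributions.}
Let $\cL$ be the least worst-case fraction of $\opt$ that an algorithm can lose. Let $\gamma_1$ be the fraction of items in the reference group. As in \cite{MV23}, let the nonzero scores lie between $\tau$ and $1/\tau$. Replacing every nonzero biased score by $\tau$ loses at most
\[
\Delta:=(1-\gamma_1)(1-\tau^2).
\]
For attribute-dependent bias, $m\ge2$ and $1\ll k\ll n$, we prove (Theorem~\ref{thm:main}) that
\[
\cL\ \longrightarrow\
\begin{cases}
\Delta & \text{if } k\ll m,\\
\Delta/2 & \text{if } m\ll k\ll\sqrt{mn},\\
0 & \text{if } k\gg\sqrt{mn}.
\end{cases}
\]
For example, with two equal groups and a wide range of scores, the best guarantees are about $50\%$, $75\%$ and $100\%$ of $\opt$. More generally, if each group has $b$ distinct bias functions, then near-optimal latent utility is achievable if and only if
\[
k\gg m+\sqrt{bn}.
\]
This determines when Problem~1 of \cite{MV23} can be solved, for their whole family of objectives and for both of their bias models ($b=1$ and $b=m$).

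The middle phase is that of a short list drawn from a very large catalog. Our lower bound there uses a linear objective and i.i.d.\ items with two scores each. So the guarantee known for a single score fails, for every algorithm, once two separately biased scores are added.

Our algorithm for this phase does not estimate the bias functions. It solves a zero-sum game defined by the rankings inside each group. Its guarantee $1-\Delta/2$ does not depend on $n$, and it exceeds $1/2$ however small $\gamma_1$ and $\tau$ are.

The middle phase needs both overlapping attributes and nonlinear bias. If either is absent, we show that $k\gg m$ suffices for near-optimal utility. All of our algorithms for $k\gg m$ represent the groups proportionally, while our lower bounds allow any output. In these phases, proportional representation therefore does not increase the limiting worst-case loss.

\section{Other related work}

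\paragraph{Selection from biased evaluations.}
Boehmer et al.\ \cite{BCHMV23} study representational constraints when the input consists of many i.i.d.\ biased rankings. Kearns, Roth and Wu \cite{KRW17} select from several populations by within-population quantiles, and Wang and Shah \cite{WS19} study ratings under arbitrary monotone miscalibration. Matching quantiles across groups is a standard repair for biased features \cite{FFMSV15}. Our algorithm for $k\gg m+\sqrt{bn}$ is a weighted version of this repair.

\paragraph{Decisions from rankings.}
Our game is analyzed by letting one player copy the other. This argument underlies maximal lotteries \cite{Fis84}, popular mixed matchings \cite{KMN11} and stable lotteries \cite{CJMW20}, and stable lotteries have been used to bound the distortion of voting rules \cite{EKPS22}. We take the idea from these works. What we add is a game whose payoff is computable from biased scores and bounds the latent loss in a submodular objective.

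\paragraph{Submodular maximization.}
Work on submodular maximization under fairness constraints \cite{CHV18,CRSVZ26} assumes that $F$ can be evaluated. Other work weakens the oracle, by allowing a small relative error \cite{HS16} or only comparisons between sets \cite{GWZ}. In our setting, even two single items from different groups cannot always be compared. We also use two familiar devices: a short greedy phase that makes all marginal values small, and a net argument for learning prices from a random sample, as in \cite{DH09}.

\section{Model}

We write $x_+=\max\{x,0\}$, and $x\ll y$ means $x/y\to0$.

\begin{definition}[\textbf{Objectives}]
Fix $\tau\in(0,1)$. An objective is a function of the form \eqref{eq:F} in which each $g_j\colon\R_{\ge0}\to\R_{\ge0}$ is concave and nondecreasing, and each $W_{ij}$ lies in $\{0\}\cup[\tau,1/\tau]$. The support of attribute $j$ is $C_j=\{i:W_{ij}>0\}$.
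\end{definition}

\begin{definition}[\textbf{Model of bias}]
There are $p\ge2$ groups, of sizes $\gamma_1n,\dots,\gamma_pn$, and $\gamma:=\min_\ell\gamma_\ell>0$. The attributes are partitioned into $b$ known nonempty classes. For each group $\ell$ and attribute $j$ there is a strictly increasing function $\phi_{\ell j}\colon\R_{\ge0}\to\R_{\ge0}$, which depends on $j$ only through its class. Each $\phi_{1j}$ is the identity. After $F$ and $\phi$ are fixed, a partition $G_1,\dots,G_p$ of $[n]$ with the given sizes is drawn uniformly at random. The observed scores are $\hW_{ij}=\phi_{\ell j}(W_{ij})$ for $i\in G_\ell$.
\end{definition}

As in \cite{MV23}, an algorithm receives $\hW$, $k$, the groups, the supports $C_j$, and evaluation oracles for the $g_j$. It also knows $\tau$ and may be randomized. It outputs a set $S$ with $|S|\le k$. We call $S$ \emph{proportional} if $|S|=k$ and $\lfloor\gamma_\ell k\rfloor\le|S\cap G_\ell|\le\lceil\gamma_\ell k\rceil$ for every $\ell$.

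\begin{problem}
Determine the \emph{price of bias}
\[
\cL:=\inf_{\text{algorithms}}\ \sup_{F,\phi:\ \opt>0}\ \Big(1-\frac{\E[F(S)]}{\opt}\Big),
\]
where the expectation is over the groups and the algorithm's randomness.
\end{problem}

From now on we multiply all scores by $\tau$ and rescale the arguments of the $g_j$ to match. The nonzero entries of $W$ then lie in $[\rho,1]$, where
\[
\rho:=\tau^2,\qquad\text{so that}\qquad\Delta=(1-\gamma_1)(1-\rho).
\]

\section{Theoretical results}

\subsection{No algorithm guarantees near-optimal latent utility on large catalogs}

The following bounds hold regardless of running time.

\begin{theorem}[\textbf{Lower bounds}]\label{thm:lower}
Let $m\ge2$ and $2\le k\le n/2$. Put $\sigma=\tau^2$ if $b\ge2$, and $\sigma=\tau$ if $b=1$.
\begin{enumerate}
\item[(a)] For all positive integers $\kappa\le k$ and $M$ with $M\kappa\le n/8$,
\[
\cL\ge\frac{1-\sigma}{2}\cdot\frac{\kappa}{k}\cdot
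\Big(1-\gamma_1-\frac1M-\frac{5M\kappa}{\sqrt{bn}}-\frac1{\sqrt\kappa}\Big).
\]
This holds even for linear $F$ with two nonzero scores per item.
\item[(b)] $\cL\ge(1-\tau^2)\big(1-\gamma_1-k/\min\{b,n\}-1/\sqrt k\big)$.
\item[(c)] $\cL\ge\Delta\cdot(\min\{m,k\}-2)/(8k)$.
\end{enumerate}
\end{theorem}

\subsection{An algorithm that halves the loss}\label{sec:alg}

\paragraph{Our algorithm.}
Algorithm~\ref{alg} has an accuracy parameter $\eta\le1/10$ and three parts. Part~1 fixes a small \emph{core} $K$, after which no single item matters much. Part~2 chooses a fractional set from the remaining items of each group. Part~3 rounds it.

Let $N=[n]\setminus K$ and $N_\ell=N\cap G_\ell$. For $x\in[0,1]^N$, write $x(A)=\sum_{i\in A\cap N}x_i$ and $z_j(x)=\sum_{i\in N}x_iW_{ij}$. Define
\[
P=\{x\in[0,1]^N:x(N)\le k\},\qquad
P_\ell=\{x\in[0,1]^N:x(N\setminus N_\ell)=0,\ x(N_\ell)\le\gamma_\ell k\}.
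\]

\begin{algorithm}[ht]
\caption{}\label{alg}
\emph{Part 1: Fix a core.}
\begin{enumerate}
\item Let $r=\lceil\eta k\rceil$ and $q=\lfloor r/m\rfloor$. Put the first $\min\{q,|C_j|\}$ items of each $C_j$ in $K$.
\item Add $r$ more items to $K$, greedily for $H(S)=\sum_{j=1}^m g_j(\frac\rho2|S\cap C_j|)$, breaking ties by index.
\item Let $n_j=|K\cap C_j|$ and $\lambda_j=\frac2\rho\big[g_j(\frac\rho2(n_j+1))-g_j(\frac\rho2n_j)\big]$. Call $j$ \emph{open} if $C_j\not\subseteq K$ and $\lambda_j>0$.
\item For open $j$, let $\hat o_j=\max\big\{\rho n_j,\ \gamma_1^{-1}\sum_{i\in K\cap G_1}W_{ij}\big\}$ and $h_j(y)=g_j(\hat o_j+y)-g_j(\hat o_j)$. Let $h(z)=\sum_{j\text{ open}}h_j(z_j)$.
\end{enumerate}
\emph{Part 2: Choose a fractional set in each group.}
\begin{enumerate}
\item[5.] Compute $x^\ell\in P_\ell$ for every $\ell$, as described in the text. Let $x=x^1+\dots+x^p$.
\end{enumerate}
\emph{Part 3: Round.}
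\begin{enumerate}
\item[6.] Put each $i\in N$ in $S'$ independently with probability $(1-5\eta)x_i$.
\item[7.] If $|(K\cup S')\cap G_\ell|\le\gamma_\ell k$ for all $\ell$, return a proportional superset of $K\cup S'$. Otherwise return any proportional set.
\end{enumerate}
\end{algorithm}

Sums over $j$ range over open attributes unless limits are shown. Part~2 begins with the reference group, whose scores are known. Let $x^1$ maximize $h(z(x)/\gamma_1)$ over $P_1$, and define
\begin{equation}\label{eq:target}
a=\frac{z(x^1)}{\gamma_1},\qquad
c_j=\frac{h_j(a_j)}{a_j},\qquad
t_j(v)=\frac{x^1(\{i:W_{ij}\ge v\})}{\gamma_1}\quad(0<v\le1),
\end{equation}
with $c_j=0$ if $a_j=0$. The functions $t_j$ form a \emph{target} that the other groups try to match.

Fix $\ell\ge2$. Order each $C_j\cap N_\ell$ by decreasing observed score on attribute $j$, breaking ties by index. Let $R_{ij}(x)$ be $1/\gamma_\ell$ times the mass that $x$ puts on $i$ and on the items before it in this order. For $x,y\in P_\ell$, define
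\begin{align}
\pi_i(x)&=\sum_{j:\,i\in C_j}c_j\int_\rho^1\Big(1-\frac{R_{ij}(x)}{t_j(v)}\Big)_+dv,
\qquad
\Phi(x)=\rho\sum_jc_j\Big(t_j(\rho)-\frac{x(C_j)}{\gamma_\ell}\Big)_+,\notag\\
\Gamma(x,y)&=\frac1{\gamma_\ell}\sum_{i\in N_\ell}\pi_i(x)\,y_i+\Phi(x)-\Phi(y).\label{eq:game}
\end{align}
An expression $(1-\cdot/t_j(v))_+$ is read as $0$ when $t_j(v)=0$. All these quantities can be computed from the input. We let $x^\ell$ minimize $\max_{y\in P_\ell}\Gamma(x,y)$ over $x\in P_\ell$.

\paragraph{Guarantees.}
In the next two theorems, $\eps\in(0,1)$ and $C$ is a fixed polynomial in $1/\eps$, $1/\gamma$ and $1/\tau$. The running times are polynomial in $n$, $m$, $1/\eps$ and $1/\tau$, and the output is always proportional.

\begin{theorem}[\textbf{Half of the loss can be avoided}]\label{thm:half}
Suppose $k\ge Cm$. For every $n\ge k$ and every $b$, with probability at least $1-\eps$, Algorithm~\ref{alg} outputs a set with
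\[
F(S)\ge(1-\Delta/2-\eps)\cdot\opt.
\]
\end{theorem}

\begin{theorem}[\textbf{Near-optimal latent utility}]\label{thm:near}
Suppose $k\ge Cm$ and one of the following is known to hold:
\begin{enumerate}
\item[(a)] $k\ge C\sqrt{bn}$;
\item[(b)] the biases are multiplicative, that is, $\phi_{\ell j}(w)=\beta_{\ell j}w$ for unknown $\beta_{\ell j}>0$;
\item[(c)] the supports $C_1,\dots,C_m$ are disjoint.
\end{enumerate}
Then Algorithm~\ref{alg}, with a different rule in Part~2, outputs a set with $F(S)\ge(1-\eps)\cdot\opt$ with probability at least $1-\eps$.
\end{theorem}

Case (c) is the setting of \cite{MV23}, with $m$ in place of $m^8$.

\subsection{The price of bias}

The upper and lower bounds combine to give our main result.

\begin{theorem}[\textbf{Three phases}]\label{thm:main}
Fix $\tau$ and $\gamma_1,\dots,\gamma_p$. Consider any sequence of parameters with $m\ge2$, $k\to\infty$ and $k/n\to0$.
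\begin{enumerate}
\item[(i)] We always have $\cL\le\Delta$. If $k\ll b$, then $\cL\to\Delta$.
\item[(ii)] Suppose $m\ll k\ll\sqrt{bn}$. If $b\ge2$, then $\cL\to\Delta/2$. If $b=1$, then
\[
\frac{\Delta}{2(1+\tau)}-o(1)\le\cL\le\frac\Delta2+o(1).
\]
\item[(iii)] We have $\cL\to0$ if and only if $k\gg m+\sqrt{bn}$.
\end{enumerate}
\end{theorem}

For $b=m$ this is the statement in the introduction, since $k\gg\sqrt{mn}$ and $k\le n$ imply $k\gg m$.

\subsection{Proof overviews of theoretical results}

\paragraph{Why half of the loss is unavoidable.}
Place the items on a line along which the first score increases and the second decreases. The first score jumps up at the left end of a window of $k$ items, and the second jumps down at its right end. Items in the window have two high scores, and all others have one. A biased group reveals only its order along the line. The reference group locates the window in this order to within about $\sqrt n$ positions, which is of no use when $k\ll\sqrt n$. With $b/2$ independent lines, the total uncertainty is of order $b\sqrt{n/b}=\sqrt{bn}$.

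\paragraph{Why the other half is avoidable.}
Since the groups are random, each one contains a fractional set $y$ that almost matches the target. We cannot find $y$, but we can compete with it by rank. The price $\pi_i(x)$ is large when $x$ holds few items ranked above $i$. If $x$ falls short of the target at some score level, then every item that reaches this level has a high price. This is true wherever the level lies in the ranking. Hence $\Gamma(x,y)$ bounds how much worse $x$ is than $y$.

When $x=y$, the prices add up to Riemann sums for $\int_0^t(1-R/t)\,dR=t/2$. The minimax theorem then gives a single $x$ that meets this bound against every $y$.

\paragraph{Why $k\gg m$ suffices.}
The target depends on the sample, so the existence of $y$ needs a uniform concentration bound. The core makes every remaining item worth $O(\opt/k)$. This allows a net of size $2^{O(m)}$, with no dependence on $n$.

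\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

In each part we draw $(F,\phi)$ at random, independently of the groups, and bound the expected loss of an arbitrary algorithm. All biased groups get the same bias functions. These map $0$ to $0$. We specify them only on the finitely many scores that occur, and extend them to strictly increasing functions. Unless stated otherwise, scores are $0$ and $g_j(y)=y$.

\subsubsection{Part (a): a hidden window}

\paragraph{Construction.}
Let $d=\max\{1,\lfloor b/2\rfloor\}\ge b/3$. Choose $d$ disjoint pairs of attributes, called \emph{blocks}. If $b\ge2$, choose all $2d$ attributes from different classes. Let $n'=n-k+\kappa\ge n/2$ and $w=\kappa/n'$, so that $Mw\le1/4$.

For $s\in[M]$, let $I_s=[\frac12+(s-1)w,\frac12+sw)$. Let $f_s$ be the increasing bijection of $[0,1]$ that maps $I_s$ onto $[\frac13,\frac23)$ and is affine on $I_s$ and on each side of it. Each block $e$ draws an independent uniform index $\theta_e\in[M]$.

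There are $n'$ \emph{random items}. Each draws, independently, a uniform block $e_i$ and a uniform $X_i\in(0,1)$. Put $Y_i=f_{\theta_{e_i}}(X_i)$. For a small $\delta>0$, the latent scores of $i$ on the two attributes of its block are
\[
\sigma+(1-\sigma-\delta)\one[Y_i\ge\tfrac13]+\delta Y_i
\qquad\text{and}\qquad
\sigma+(1-\sigma-\delta)\one[Y_i<\tfrac23]+\delta(1-Y_i).
\]
The bias functions map them to $X_i$ and $3-X_i$. The other $k-\kappa$ items are \emph{fillers}. They have scores $(1,1)$ in the first block, which are mapped to $(1,3)$. On each attribute this map is strictly increasing, so the instance is valid for $b\ge2$.

If $b=1$, multiply the latent scores of the first attribute by $\tau$ and divide its $g_j$ by $\tau$. This leaves $F$ unchanged. The first attribute now maps scores in $(\tau^2,\tau]$ into $(0,1]$, and the second maps scores in $(\tau,1]$ into $(2,3]$. So one increasing function serves both.

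\paragraph{Good items.}
Call an item \emph{good} if it is a filler or has $X_i\in I_{\theta_{e_i}}$. A good item is worth $2$ or $2-\delta$, and every other item is worth $1+\sigma$. Let $Q$ be the number of good items in $S$. Let $Q^*$ be the smaller of $k$ and the total number of good items. Since $F(S)\le\opt\le2k$,
\begin{equation}\label{eq:lossQ}
1-\frac{F(S)}{\opt}\ge\frac{(1-\sigma)(Q^*-Q)}{2k}-\delta.
\end{equation}
The number of good random items is binomial with mean $\kappa$. Hence $\E Q^*\ge k-\sqrt\kappa$, and $G_1$ contains $\gamma_1\kappa$ good random items in expectation.

\paragraph{The window cannot be located.}
Fix a block $e$. Condition on the groups, on the indices of the other blocks, and on $(e_i,X_i)$ for all random items outside $G_1$. The index $\theta_e$ is still uniform. The rest of the input is a fixed function of the pairs $(e_i,Y_i)$ for the random items in $G_1$, and these pairs are i.i.d.\ given $\theta_e$.

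Given $\theta_e=s$ and $e_i=e$, the variable $Y_i$ is uniform on each third of $[0,1]$, with masses
\[
\big(\tfrac12+(s-1)w,\ \ w,\ \ \tfrac12-sw\big).
\]
The first mass is at least $\frac12$ and the last is at least $\frac14$. For two values of $s$, the $\chi^2$-divergence between these laws is therefore at most $6(Mw)^2$, and so is the KL-divergence. An item lies in block $e$ with probability $1/d$. So the KL-divergence between the two laws of the input is at most $6n'(Mw)^2/d\le36M^2\kappa^2/(bn)$. By Pinsker's inequality, their total variation distance is at most $\zeta:=5M\kappa/\sqrt{bn}$.

Let $n_{es}$ be the number of random items outside $G_1$ with $e_i=e$ and $X_i\in I_s$. Let $Q_{es}\in[0,n_{es}]$ be the number of them in $S$. Under the above conditioning,
\[
\E[Q_{e\theta_e}]=\frac1M\sum_s\E[Q_{es}\mid\theta_e=s]\le\frac1M\sum_s\big(\E[Q_{es}]+\zeta n_{es}\big).
\]
Now remove the conditioning and sum over $e$. For each $s$ we have $\E\sum_en_{es}\le\kappa$. If $S$ contains $\nu\le k-\kappa$ fillers, then $\sum_{e,s}Q_{es}\le k-\nu$. Also, $\nu+(k-\nu)/M\le k-\kappa+\kappa/M$. Thus
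\[
\E Q\le k-\kappa+\kappa\,(\gamma_1+1/M+\zeta).
\]
Substitute this in \eqref{eq:lossQ} and let $\delta\to0$. \qed

\subsubsection{Part (b): more classes than slots}

Let $d=\min\{b,n\}$. The bound is trivial unless $d>k$. Give each of $d$ items its own attribute, all from different classes. Independently, each of these items is \emph{good} with probability $k/d$. Its score is $1$ if it is good and $\rho$ otherwise, and the bias maps this score to $1$ in either case.

Define $Q$ and $Q^*$ as before. Then $\opt=\rho k+(1-\rho)Q^*\le k$ and $F(S)\le\rho k+(1-\rho)Q$. Again $\E Q^*\ge k-\sqrt k$. Whether an item outside $G_1$ is good is independent of the input, so $\E Q\le\gamma_1k+k\cdot k/d$. The bound follows. \qed

\subsubsection{Part (c): one item with many attributes}

Let $d=\min\{m,k\}-1$ and $c=(1-\rho)/2$. For each $j\le d$, let $g_j(y)=\min\{y,1\}$ and create one \emph{specialist} item with score $1$ on attribute $j$. Let $g_{d+1}(y)=cy$, and create $k$ items with score $1$ on attribute $d+1$. One more item, the \emph{generalist}, has the same score $v$ on all of the first $d$ attributes. Here $v$ is uniform on $\{\rho,1-\delta\}$. The common bias function maps $v$ to $\frac12$ and $1$ to $1$. This uses at most $2k\le n$ items, and $\opt\le2k$.

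Suppose $S$ contains $s$ specialists.
\begin{itemize}
\item If $v=1-\delta$, then $\opt\ge(1-\delta)d+(k-1)c$ and $F(S)\le d+(k-s)c$. The difference is at least $(s-1)c-\delta d$.
\item If $v=\rho$, then $\opt\ge d+(k-d)c$ and $F(S)\le s+\rho(d-s)+(k-s)c$. The difference is at least $(d-s)c$.
\end{itemize}
With probability $1-\gamma_1$ the generalist lies outside $G_1$, and then $s$ is independent of $v$. Averaging the two cases and letting $\delta\to0$ gives $\cL\ge(1-\gamma_1)(d-1)c/(4k)$, as claimed. \qed

\subsection{Analysis of Parts 1 and 3 of Algorithm~\ref{alg}}

Until the end of Section~\ref{sec:near}, assume that $\eta\le1/10$ and
\begin{equation}\label{eq:k}
k\ge\frac{8m}{\gamma^2\rho^3\eta^6}.
\end{equation}
This gives $|K|\le2r\le4\eta k$ and $\gamma\rho q\ge\eta^{-2}$.

Call a random variable $Z\ge0$ \emph{negligible} if $\E Z\le O(\eta)\cdot\opt$, with an absolute implied constant. We will prove bounds of the form $F(S)\ge\alpha\cdot\opt-Z$ with $Z$ negligible. The theorems then follow from Markov's inequality, by taking $\eta$ to be a small constant times $\eps^2$.

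We may assume that $g_j(0)=0$, since adding a nonnegative constant to $F$ preserves such bounds. A concave nondecreasing $g$ with $g(0)=0$ satisfies
\begin{equation}\label{eq:concave}
|g(y')-g(y)|\le\frac{|y'-y|}{y}\,g(y)\qquad(y>0,\ y'\ge0).
\end{equation}
Before running the algorithm, we replace each $g_j$ by its linear interpolation at the multiples of $\eta\rho$. Every nonzero sum of scores is at least $\rho$, so by \eqref{eq:concave} this lowers $F$ by at most an $\eta$ fraction. Each concave maximization below is then a linear program of polynomial size.

We use two facts about $U=\sum_{i\in G_\ell}u_i$, for fixed $u_i\ge0$. Memberships in $G_\ell$ are negatively correlated, so
\begin{equation}\label{eq:var}
\mathrm{Var}(U)\le\gamma_\ell\sum\nolimits_iu_i^2.
\end{equation}
Also, the expectation of a convex function of $U$ is at most its value under sampling with replacement \cite[Theorem 4]{Hoe63}. If all $u_i\le1$, the usual Chernoff computation therefore gives
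\begin{equation}\label{eq:mgf}
\E\,e^{t(U-\E U)}\le e^{(e^t-1-t)\E U}\le e^{t^2\E U}\qquad(|t|\le1).
\end{equation}

\begin{lemma}[\textbf{The core}]\label{lem:core}
The set $K$ and the numbers $\lambda_j$ do not depend on the groups. Each $h_j$ is concave, nondecreasing and $\lambda_j$-Lipschitz, with $h_j(0)=0$. Adding items of $N$ to $K$, even fractionally, does not change the contribution of an attribute that is not open. Finally, for every $i\in N$,
\[
\sum_{j:\,i\in C_j}\lambda_j\le B:=\frac{2\cdot\opt}{\rho\eta k}.
\]
\end{lemma}

\begin{proof}
Steps 1--3 use only the $g_j$ and the $C_j$. If $C_j\not\subseteq K$, then $n_j\ge q\ge1$, so $\frac\rho2(n_j+1)\le\rho n_j$. By concavity, $g_j$ is $\lambda_j$-Lipschitz on $[\rho n_j,\infty)$. This interval contains both $\hat o_j$ and $\sum_{i\in K}W_{ij}$, which proves the second and third claims.

The displayed sum equals $\frac2\rho\big(H(K\cup\{i\})-H(K)\big)$. By submodularity of $H$, this marginal value is at most each of the $r$ greedy gains. Those gains sum to at most $H(K)\le F(K)\le\opt$.
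\end{proof}

Let $V=\max_{x\in P}h(z(x))$. The next lemma reduces our task to competing with $V$.

\begin{lemma}[\textbf{Reduction to Part 2}]\label{lem:reduce}
Let $\alpha\in[0,1]$. If Part~2 returns $x$ with $h(z(x))\ge\alpha V-Z$ for a negligible $Z$, then $F(S)\ge\alpha\cdot\opt-Z'$ for a negligible $Z'$.
\end{lemma}

\begin{proof}
Let $o_j=\sum_{i\in K}W_{ij}$ and $\bar F(x)=\sum_{j=1}^mg_j(o_j+z_j(x))$.

\emph{Step 1: Estimating the core.}
For open $j$ we have $o_j\ge\rho n_j\ge\rho q$, so the maximum in the definition of $\hat o_j$ can only reduce its error. By \eqref{eq:var}, $\E|\hat o_j-o_j|\le\sqrt{o_j/\gamma}\le\eta o_j$. By \eqref{eq:concave}, the variable $Z_0=\sum_j|g_j(\hat o_j)-g_j(o_j)|$ has mean at most $\eta F(K)$, so it is negligible.

For $y\ge0$, the difference $g_j(\hat o_j+y)-g_j(o_j+y)$ lies between $0$ and $g_j(\hat o_j)-g_j(o_j)$. Therefore
\[
|\bar F(x')-F(K)-h(z(x'))|\le Z_0\qquad\text{for all }x'\in[0,1]^N.
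\]
Applying this to the part of an optimal set outside $K$ gives $F(K)+V\ge\opt-Z_0$. Applying it to $x$ then gives
\begin{equation}\label{eq:frac}
\bar F(x)\ge F(K)+\alpha V-Z-Z_0\ge\alpha\cdot\opt-Z-2Z_0.
\end{equation}

\emph{Step 2: The value of the rounded set.}
Let $\tilde x=(1-5\eta)x$, so that $\bar F(\tilde x)\ge(1-5\eta)\bar F(x)$. Given the groups, the total score of $K\cup S'$ on an open attribute has mean $o_j+z_j(\tilde x)\ge\rho q\ge\eta^{-2}$. Its variance is at most its mean. By \eqref{eq:concave}, we have $F(K\cup S')\ge(1-\xi)\bar F(\tilde x)$ for a random $\xi\in[0,1]$ with $\E\xi\le\eta$.

\emph{Step 3: The quotas.}
If group $\ell$ fails the test in Step 7, then
\[
\big(|K\cap G_\ell|-\gamma_\ell|K|\big)+\big(|S'\cap G_\ell|-\tilde x(G_\ell)\big)>\eta\gamma_\ell k.
\]
The second bracket has mean zero given the groups. So the left side has second moment at most $\gamma_\ell|K|+(1-5\eta)\gamma_\ell k\le\gamma_\ell k$. By Chebyshev's inequality and $p\le1/\gamma$, the test fails with probability at most $1/(\eta^2\gamma^2k)\le\eta$.

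Steps 2 and 3 give
\[
F(S)\ge\min\{\bar F(x),\opt\}-\big(\xi+5\eta+\one[\text{the test fails}]\big)\cdot\opt.
\]
Together with \eqref{eq:frac}, this proves the lemma.
\end{proof}

\subsection{All groups offer nearly the same choices}

Let $\Psi$ be the set of tuples $\psi=(\psi_j)_{j\text{ open}}$ in which each $\psi_j\colon[0,1]\to\R$ is nondecreasing and $\lambda_j$-Lipschitz, with $\psi_j(0)=0$. Such a tuple gives item $i\in N$ the value $s_\psi(i)=\sum_j\psi_j(W_{ij})$. By Lemma~\ref{lem:core}, this value lies in $[0,B]$. Define
\[
T(\psi)=\max_{x\in P}\langle s_\psi,x\rangle,\qquad
T_\ell(\psi)=\frac1{\gamma_\ell}\max_{x\in P_\ell}\langle s_\psi,x\rangle,\qquad
D_\ell=\sup_{\psi\in\Psi}|T_\ell(\psi)-T(\psi)|.
\]

\begin{lemma}\label{lem:uniform}
For every $\ell$, we have $\E D_\ell\le20\eta\cdot\opt$. In particular, $D_1$ and $\bar D:=\sum_\ell\gamma_\ell D_\ell$ are negligible.
\end{lemma}

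\begin{proof}
First fix $\psi$. Let $A$ consist of the $k$ items of $N$ with the largest values $s_\psi(i)$, and let $\theta$ be the smallest of these values. If $|N|<k$, take $A=N$ and $\theta=0$. Write $s_\psi(A')$ for the total value of a set $A'$. Then $T(\psi)=s_\psi(A)$, and
\[
s_\psi(A\cap G_\ell)-B\big(|A\cap G_\ell|-\gamma_\ell k\big)_+
\ \le\ \gamma_\ell T_\ell(\psi)\ \le\
\theta\gamma_\ell k+\sum_{i\in A\cap G_\ell}(s_\psi(i)-\theta).
\]
The lower bound comes from taking $A\cap G_\ell$ and dropping any excess mass. The upper bound holds because values are at least $\theta$ on $A$ and at most $\theta$ elsewhere. It follows that $\gamma_\ell|T_\ell(\psi)-T(\psi)|\le B(|X_\psi|+|Y_\psi|)$, where
\[
X_\psi=\frac{s_\psi(A\cap G_\ell)-\gamma_\ell s_\psi(A)}B,\qquad Y_\psi=|A\cap G_\ell|-\gamma_\ell|A|.
\]
By \eqref{eq:mgf}, both $\E e^{tX_\psi}$ and $\E e^{tY_\psi}$ are at most $e^{t^2\gamma_\ell k}$ for $|t|\le1$.

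Next let $L=\lceil1/(\rho\eta^2)\rceil$, so that $mL^3\le\gamma_\ell k$ by \eqref{eq:k}. Classify each $\psi$ by the integers $\lfloor L\psi_j(u/L)/\lambda_j\rfloor$, for open $j$ and $u=0,\dots,L$. For each $j$, these integers start at $0$ and increase in steps of $0$ or $1$. So there are at most $2^{mL}$ types. Fix one representative of each, independently of the groups.

For two tuples of the same type, the $j$-th functions differ by at most $2\lambda_j/L$ and agree at $0$. Their item values thus differ by at most $2B/L$. Hence their values of $T$, and of $T_\ell$, differ by at most $2kB/L$.

The standard bound on a maximum, with $t=1/L$, shows that over the representatives
\[
\E\max|X_\psi|\le\frac{\ln(2\cdot2^{mL})+t^2\gamma_\ell k}{t}\le2mL^2+\frac{\gamma_\ell k}L\le\frac{3\gamma_\ell k}L.
\]
The same holds for $Y_\psi$. Therefore $\E D_\ell\le4kB/L+6kB/L\le20\eta\cdot\opt$.
\end{proof}

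\begin{lemma}\label{lem:value}
We have
\[
\max_{x\in P_1}h(z(x)/\gamma_1)\ge V-D_1
\qquad\text{and}\qquad
\max_{x\in P_1+\dots+P_p}h(z(x))\ge V-\bar D.
\]
\end{lemma}

\begin{proof}
Let $w$ be a probability vector on the groups. Let $z^*$ maximize $h$ over the polytope of all points $\sum_\ell w_\ell z(y^\ell)/\gamma_\ell$ with $y^\ell\in P_\ell$. Extend each $h_j$ to negative arguments with slope $\lambda_j$, which preserves concavity. By optimality, $h$ has a supergradient $\nu$ at $z^*$ such that $z^*$ maximizes $\langle\nu,\cdot\rangle$ over the polytope.

Since $0\le\nu_j\le\lambda_j$, the tuple $\psi_j(v)=\nu_jv$ lies in $\Psi$, and $\langle\nu,z^*\rangle=\sum_\ell w_\ell T_\ell(\psi)$. So every $x\in P$ satisfies
\[
h(z(x))\le h(z^*)+\langle\nu,z(x)-z^*\rangle\le h(z^*)+T(\psi)-\sum_\ell w_\ell T_\ell(\psi)\le h(z^*)+\sum_\ell w_\ell D_\ell.
\]
Now take $w=(1,0,\dots,0)$ and $w=(\gamma_1,\dots,\gamma_p)$.
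\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}

Recall the target \eqref{eq:target}. It satisfies $\int_0^1t_j(v)\,dv=a_j$, $0\le c_j\le\lambda_j$ and $\sum_jc_ja_j=h(a)$. Fix $\ell\ge2$. For $x\in P_\ell$, define its latent \emph{profile} and its \emph{shortfall} by
\[
u_j(x,v)=\frac{x(\{i:W_{ij}\ge v\})}{\gamma_\ell},\qquad
\Sh(x)=\sum_jc_j\int_0^1\big(t_j(v)-u_j(x,v)\big)_+dv.
\]
We have $\int_0^1u_j(x,v)\,dv=z_j(x)/\gamma_\ell$, and concavity gives $h_j(y)\ge c_j\min\{y,a_j\}$. Hence
\begin{equation}\label{eq:short}
h(z(x)/\gamma_\ell)\ge\sum_jc_j\int_0^1\min\{u_j(x,v),t_j(v)\}\,dv=h(a)-\Sh(x).
\end{equation}
We first show that the group contains a fractional set with small shortfall.

\begin{lemma}\label{lem:twin}
$\min_{y\in P_\ell}\Sh(y)\le D_1+D_\ell$.
\end{lemma}

\begin{proof}
Let $\omega=(\omega_j)$ range over tuples of $[0,1]$-valued step functions on $(0,1]$ with breakpoints at the entries of $W$. These tuples form a finite-dimensional cube, and
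\[
\Sh(y)=\max_\omega\sum_jc_j\int_0^1\omega_j(v)\big(t_j(v)-u_j(y,v)\big)dv.
\]
For fixed $\omega$, the tuple $\psi_j(w)=c_j\int_0^w\omega_j(v)\,dv$ lies in $\Psi$. The sum above equals $\langle s_\psi,x^1\rangle/\gamma_1-\langle s_\psi,y\rangle/\gamma_\ell$. Its minimum over $y\in P_\ell$ is at most $T_1(\psi)-T_\ell(\psi)\le D_1+D_\ell$. The sum is affine in each of $\omega$ and $y$, so the minimax theorem gives the claim.
\end{proof}

The algorithm cannot evaluate $\Sh$. The next lemma, which is deterministic, shows that $\Gamma$ can be used in its place.

\begin{lemma}[\textbf{The ranking game}]\label{lem:game}
The function $\Gamma$ in \eqref{eq:game} has the following properties.
\begin{enumerate}
\item[(a)] $\Sh(x)-\Sh(y)\le\Gamma(x,y)$ for all $x,y\in P_\ell$.
\item[(b)] $\min_{x\in P_\ell}\max_{y\in P_\ell}\Gamma(x,y)\le\frac{1-\rho}2\,h(a)$.
\item[(c)] A minimizer in (b) can be found in polynomial time.
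\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\omega_j(v)=(1-u_j(x,v)/t_j(v))_+\in[0,1]$. Suppose $i\in N_\ell$ and $W_{ij}\ge v>0$. The bias is strictly increasing, so every item before $i$ in the order for attribute $j$ also has latent score at least $v$. Hence $R_{ij}(x)\le u_j(x,v)$, which gives
\[
\pi_i(x)\ge\sum_jc_j\int_\rho^1\omega_j(v)\,\one[W_{ij}\ge v]\,dv.
\]
Multiply by $y_i/\gamma_\ell$ and sum over $i$ to get
\[
\frac1{\gamma_\ell}\sum_{i\in N_\ell}\pi_i(x)y_i\ge\sum_jc_j\int_\rho^1\omega_j(v)\,u_j(y,v)\,dv.
\]
For each $v$, suppressed in the notation,
\[
\omega_ju_j(y)=\omega_jt_j-\omega_j\big(t_j-u_j(y)\big)\ge\big(t_j-u_j(x)\big)_+-\big(t_j-u_j(y)\big)_+.
\]
So the first term of $\Gamma(x,y)$ is at least the contribution of the levels $v>\rho$ to $\Sh(x)-\Sh(y)$. For $0<v\le\rho$ we have $\{i:W_{ij}\ge v\}=C_j$. These levels therefore contribute exactly $\Phi(x)-\Phi(y)$.

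(b) Fix $y\in P_\ell$, an open attribute $j$, and $t>0$. The numbers $R_{ij}(y)$ are the partial sums of the numbers $y_i/\gamma_\ell$ in the order for attribute $j$. The function $R\mapsto(1-R/t)_+$ is nonincreasing, so
\[
\sum_{i\in C_j\cap N_\ell}\frac{y_i}{\gamma_\ell}\Big(1-\frac{R_{ij}(y)}t\Big)_+\le\int_0^\infty\Big(1-\frac Rt\Big)_+dR=\frac t2.
\]
Each $t_j$ is nonincreasing, so its average on $[\rho,1]$ is at most its average $a_j$ on $(0,1]$. Thus
\[
\Gamma(y,y)\le\frac12\sum_jc_j\int_\rho^1t_j(v)\,dv\le\frac{1-\rho}2\sum_jc_ja_j=\frac{1-\rho}2\,h(a).
\]
The functions $\pi_i$ and $\Phi$ are convex and continuous. So $\Gamma$ is continuous, convex in $x$ and concave in $y$, on a product of compact convex sets. By the minimax theorem \cite{Sio58},
\[
\min_x\max_y\Gamma(x,y)=\max_y\min_x\Gamma(x,y)\le\max_y\Gamma(y,y)\le\frac{1-\rho}2\,h(a).
\]

(c) Each $t_j$ is a step function with at most $n+1$ pieces. So each of $\pi_i$ and $\Phi$ is a nonnegative combination of $O(mn)$ positive parts of affine functions. The inner maximization is a linear program in $y\ge0$. In its dual, $\pi_i(x)$ appears only as a lower bound on a linear function of the dual variables. Minimizing jointly over $x$ and the dual variables is therefore a linear program of polynomial size.
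\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
By Lemmas~\ref{lem:twin} and~\ref{lem:game}, every $\ell\ge2$ has $\Sh(x^\ell)\le\frac{1-\rho}2h(a)+D_1+D_\ell$. The vector $z(x)$ is the average of the vectors $z(x^\ell)/\gamma_\ell$ with weights $\gamma_\ell$. Concavity of $h$, \eqref{eq:short} and Lemma~\ref{lem:value} now give
\begin{align*}
h(z(x))&\ge\gamma_1h(a)+\sum_{\ell\ge2}\gamma_\ell\Big(\frac{1+\rho}2\,h(a)-D_1-D_\ell\Big)\\
&\ge\Big(1-\frac\Delta2\Big)h(a)-D_1-\bar D
\ \ge\ \Big(1-\frac\Delta2\Big)V-2D_1-\bar D.
\end{align*}
Lemmas~\ref{lem:uniform} and~\ref{lem:reduce} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:near}}\label{sec:near}

In cases (a) and (b) we estimate the latent scores. Let $\tW\ge0$ be an estimate that equals $W$ on $G_1$ and is zero outside the supports. Define $\tilde z$ from $\tW$ as $z$ is defined from $W$. We will ensure that, for a negligible $Z$,
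\begin{equation}\label{eq:est}
|h(\tilde z(x))-h(z(x))|\le3\eta\,h(z(x))+Z\qquad\text{for all }x\in[0,1]^N.
\end{equation}
Part~2 then maximizes $h(\tilde z(x))$ over $P_1+\dots+P_p$. By \eqref{eq:est} and Lemma~\ref{lem:value}, its output satisfies $h(z(x))\ge(1-6\eta)V-\bar D-2Z$. Lemma~\ref{lem:reduce} finishes the proof.

\paragraph{Case (a).}
In addition to \eqref{eq:k}, assume that $k\ge\sqrt{bn/\gamma}/(\rho\eta^2)$. For a group $\ell$ and a class $J$, consider the entries $(i,j)$ with $j\in J$ open and $i\in C_j\cap N_\ell$. Give entry $(i,j)$ the weight $\lambda_j/\gamma_\ell$. Let $Q_{\ell J}(v)$ be the total weight of the entries with $W_{ij}\ge v$.

Sort these entries by decreasing observed score. They share a bias function, so this also sorts them by latent score. Starting at $0$, assign them consecutive intervals $I_{ij}$ whose lengths are their weights. The intervals of the entries with $W_{ij}\ge v$ tile $[0,Q_{\ell J}(v)]$. Hence
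\[
W_{ij}=\int_0^1\frac{|I_{ij}\cap[0,Q_{\ell J}(v)]|}{|I_{ij}|}\,dv.
\]
Define $\tW_{ij}$ by the same formula, with the known function $Q_{1J}$ in place of $Q_{\ell J}$. Since the intervals for a given $\ell$ and $J$ do not overlap,
\[
Z:=\sum_{i\in N}\sum_j\lambda_j|\tW_{ij}-W_{ij}|\le\sum_\ell\gamma_\ell\sum_J\int_0^1|Q_{\ell J}(v)-Q_{1J}(v)|\,dv.
\]
This $Z$ satisfies \eqref{eq:est}, because each $h_j$ is $\lambda_j$-Lipschitz.

It remains to show that $Z$ is negligible. Let $\Lambda_{iJ}=\sum_{j\in J:\,i\in C_j}\lambda_j$. By Lemma~\ref{lem:core}, $\sum_J\Lambda_{iJ}^2\le B^2$ for each $i\in N$. The mean of $Q_{\ell J}(v)$ does not depend on $\ell$. By \eqref{eq:var}, its variance is at most $\gamma^{-1}\sum_{i\in N}\Lambda_{iJ}^2$. The Cauchy--Schwarz inequality over the $b$ classes gives
\[
\E Z\le2\sum_J\Big(\frac1\gamma\sum_{i\in N}\Lambda_{iJ}^2\Big)^{1/2}\le2B\sqrt{bn/\gamma}\le4\eta\cdot\opt.
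\]

\paragraph{Case (b).}
For open $j$, let $\mu_{\ell j}=\gamma_\ell^{-1}\sum_{i\in N_\ell}W_{ij}$, which has mean $\mu_j=\sum_{i\in N}W_{ij}$. For $i\in C_j\cap N_\ell$, set
\[
\tW_{ij}=\min\{1,\ \mu_{1j}W_{ij}/\mu_{\ell j}\}.
\]
This can be computed from $\hW$, because $\beta_{\ell j}$ cancels in the ratio $W_{ij}/\mu_{\ell j}$.

Call $j$ \emph{bad} if $|\mu_{\ell j}-\mu_j|>\eta\mu_j$ for some $\ell$. By \eqref{eq:var} and Chebyshev's inequality, this has probability at most $1/(\gamma^2\eta^2\mu_j)$. If $j$ is not bad, then every $\tW_{ij}$ is within a factor $1\pm3\eta$ of $W_{ij}$. By \eqref{eq:concave}, the values of $h_j$ agree within the same factor. If $j$ is bad, they differ by at most $\lambda_j|C_j\cap N|\le B\mu_j/\rho$. So \eqref{eq:est} holds with $Z=\sum_{j\text{ bad}}B\mu_j/\rho$. By \eqref{eq:k},
\[
\E Z\le\frac{mB}{\rho\gamma^2\eta^2}\le\eta\cdot\opt.
\]

\paragraph{Case (c).}
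Compute $x^1$ and the target as in \eqref{eq:target}. For $\ell\ge2$ and each open $j$, let $x^\ell$ take the items of $C_j\cap N_\ell$ in order of decreasing observed score, until it has mass $\gamma_\ell t_j(\rho)$ on them or they run out. Disjointness gives $\sum_jt_j(\rho)\le k$, so $x^\ell\in P_\ell$.

Suppose $u_j(x^\ell,v)<t_j(v)$. Since $t_j(v)\le t_j(\rho)$, the vector $x^\ell$ has then fully taken every $i\in N_\ell$ with $W_{ij}\ge v$. So $u_j(y,v)\le u_j(x^\ell,v)$ for all $y\in P_\ell$. Thus $x^\ell$ minimizes $\Sh$, and Lemma~\ref{lem:twin} gives $\Sh(x^\ell)\le D_1+D_\ell$. The computation in the proof of Theorem~\ref{thm:half} now yields $h(z(x))\ge V-2D_1-\bar D$, and Lemma~\ref{lem:reduce} applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (i).}
Replace every nonzero score outside $G_1$ by $\rho$. The resulting objective $F'\le F$ is known, so an algorithm can output a set $S$ of size at most $k$ that maximizes it. Let $S^*$ be optimal for $F$. Let $y_j$ and $y_j'\le y_j$ be its total scores on attribute $j$ before and after the replacement. Then
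\[
\E y_j'\ge(\gamma_1+(1-\gamma_1)\rho)\,y_j=(1-\Delta)y_j.
\]
By concavity, $g_j(y_j')\ge(y_j'/y_j)\,g_j(y_j)$ whenever $y_j>0$. Hence $\E F(S)\ge\E F'(S^*)\ge(1-\Delta)\cdot\opt$. If $k\ll b$, Theorem~\ref{thm:lower}(b) gives the matching lower bound.

\paragraph{Part (ii).}
Theorem~\ref{thm:half} gives $\limsup\cL\le\Delta/2+2\eps$ for every $\eps>0$. Theorem~\ref{thm:lower}(a), with $\kappa=k$ and fixed $M$, gives $\liminf\cL\ge\frac{1-\sigma}2(1-\gamma_1-1/M)$. Let $\eps\to0$ and $M\to\infty$. For $b=1$, note that $(1-\gamma_1)(1-\tau)=\Delta/(1+\tau)$.

\paragraph{Part (iii).}
If $k\gg m+\sqrt{bn}$, then $\cL\to0$ by Theorem~\ref{thm:near}(a). Otherwise, for some constant $A\ge1$, there is a subsequence on which $k\le Am$ or one on which $k\le A\sqrt{bn}$.

In the first case, Theorem~\ref{thm:lower}(c) gives $\cL\ge\Delta/(8A)-o(1)$. In the second, apply Theorem~\ref{thm:lower}(a) with
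\[
M=\Big\lceil\frac4{1-\gamma_1}\Big\rceil
\qquad\text{and}\qquad
\kappa=\Big\lfloor\frac{(1-\gamma_1)k}{20MA}\Big\rfloor.
\]
The condition $M\kappa\le n/8$ eventually holds, since $k/n\to0$. The last factor in the bound is at least $(1-\gamma_1)/2-o(1)$, and $\kappa/k$ tends to a positive constant. So $\cL$ does not tend to $0$. \qed

\section{Limitations and conclusion}

We determined when near-optimal latent utility can be recovered from biased scores for the objectives \eqref{eq:F}, with no restriction on how attributes overlap. For attribute-dependent bias we also found the exact limiting loss in each of three phases. On a very large catalog, a reference group and the rankings inside the other groups remove exactly half of the worst-case loss $\Delta$ that comes from discarding the biased scores.

Some ranges of parameters remain open. We do not determine the limiting loss when $k$ is of the same order as $m$ or $\sqrt{bn}$, or when $b\lesssim k\ll m$. For $b=1$, our bounds in the middle phase differ by a factor of $1+\tau$. The bound $\cL\le\Delta$ uses exact maximization, so it is not a polynomial-time guarantee.

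The polynomial $C$ in our guarantees has large degree, and we report no experiments, so we make no claim about performance at practical values of $k$. We also retain the modeling assumptions of \cite{MV23}: the groups are random, one group is unbiased, the supports are known, and bias preserves order within a group. It would be useful to know which phases survive when these assumptions hold only approximately.

\end{document}
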